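# Codes of linear distance freeze in a continuous random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montanari argued that regular Gallager codes have a completely frozen glassy phase. We determine how far this picture extends. Every binary code of relative distance $\delta$, in i.i.d. fields whose law has no atoms, has bounded total entropy below an explicit temperature $T_0(\delta)>0$. This covers all regular Gallager codes of column weight at least three. The proof needs only an overlap gap $\delta$, and in that form the bound is attained by random linear codes for every $\delta<1/2$ and all symmetric unimodal field densities of finite mean. If the field law has an atom and takes negative values, some linear codes of positive rate and distance never freeze. On the Gaussian channel, linear codes of positive rate and distance break replica symmetry in the frozen phase above the noise threshold, and their triple point lies on the Nishimori line to first order in the distance from threshold. For Gaussian fields we also bound the specific heat of any code from below in terms of its entropy.

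## 1 Introduction

An error-correcting code protects a message by keeping its codewords far apart. Following Sourlas [1], one can regard the codewords as the states of a spin system and the channel output as a random magnetic field. Decoding then becomes a question about a Gibbs measure, and its failure is a phase transition.

For Gallager codes [2] the phase diagram was worked out by Montanari [3]. He solved a random codeword model (RCM), a relative of Derrida's random energy model [4], and proposed a replica solution with the same structure at finite connectivity. Above the noise threshold, the entropy vanishes at a positive temperature. Below that temperature the measure sits on individual codewords ($q_{EA}=1$). The ferromagnetic, paramagnetic and glassy phases meet on the Nishimori line. The exactness of this solution was left open.

The frozen ansatz has since been used and tested within the replica and cavity methods [5, 6, 7]. The rigorous free energy calculations that we know of for these codes concern the Nishimori line [8, 9]. Spin glass order has been derived from expansion in [10], but for a model with soft parity checks and no random field.

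We ask which codes and fields produce a frozen phase, and how low the freezing temperature can be. For fields without atoms, linear distance suffices: the code need not be sparse, random or linear. Among codes with a given overlap gap, and for symmetric unimodal fields, random codes freeze at the lowest possible temperature.

The main argument varies one field with the others fixed. This idea comes from the isolation lemma [11] and its version for continuous weights [12]. For Gaussian disorder, integration by parts is known to force large overlaps at low temperature, and localization results of this kind are proved in [13]. Here the distance of the code and an exponential reweighting give a bound on the total entropy, uniform in the block length and with a sharp temperature.

Section 2 defines the model. The lower bound on the freezing temperature is proved in Sec. 3, and its optimality is the subject of Sec. 4. Section 5 constructs codes that never freeze. In Sec. 6 we study the triple point, and in Sec. 7 the specific heat. Section 8 lists what remains open. Two calculations are left to the appendices.

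## 2 The model

A code is a set $\mathcal C\subset\{\pm1\}^N$. Let $d(\sigma,\sigma')$ be the fraction of sites where two words differ. The code has *distance* $\delta$ if $d(\sigma,\sigma')\ge\delta$ for all distinct codewords. The fields $h_1,\dots,h_N$ are i.i.d. with law $p_h$, independent of the code. At temperature $T=1/\beta$ the Gibbs measure is
$$G_\beta(\sigma)=Z_\beta^{-1}e^{\beta h\cdot\sigma},\qquad \sigma\in\mathcal C .$$
We write $\mathbb E$ for the disorder average, and $\langle\cdot\rangle$ for the average over independent samples (replicas) from $G_\beta$. Logarithms are natural.

A sequence of codes, possibly random, has *overlap gap* $\delta$ if
$$\mathbb E\big\langle 1\{0<d(\sigma,\sigma')<\delta'\}\big\rangle\to0\qquad\text{for all }\beta>0,\ \delta'<\delta .$$
Distance $\delta$ implies overlap gap $\delta$.

We use two entropies, neither of them divided by $N$:
$$S_\beta=-\sum_\sigma G_\beta(\sigma)\log G_\beta(\sigma),\qquad W_\beta=-\log\max_\sigma G_\beta(\sigma).$$
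For $0<b<\beta$,
$$W_\beta\le S_\beta\le\frac{\beta}{\beta-b}\,W_b. \tag{1}$$
The first inequality is immediate. For the second, $S_\beta$ is at most the Rényi entropy of order $\alpha=b/\beta$, which equals $(\log Z_b-\alpha\log Z_\beta)/(1-\alpha)$. Now use $\log Z_\beta\ge\beta\max_\sigma h\cdot\sigma$.

A sequence of codes is *frozen at* $\beta$ if $S_\beta$ is bounded in probability as $N\to\infty$. This implies both properties of the frozen phase of [3].

- The $j$-th heaviest word has weight at most $1/j$, so the $n$ heaviest words carry all but $S_\beta/\log(n+1)$ of the measure. In this sense $q_{EA}=1$.
- The free energy density differs from the ground state energy density by $W_\beta/(\beta N)$. Hence it does not depend on the temperature, up to $O(1/N)$.

The field law enters through
$$\kappa(\beta)=\sup_{u\in\mathbb R}\mathbb E\,\frac1{\cosh^2\beta(h_1+u)},\qquad \beta_0(\delta)=\inf\{\beta>0:\kappa(\beta)<2\delta\},$$
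and we put $T_0=1/\beta_0$. The function $\kappa$ is nonincreasing. For every $\eta>0$,
$$\kappa(\beta)\le\sup_u\mathbb P(|h_1+u|\le\eta)+\cosh^{-2}\beta\eta .$$
So $\kappa(\beta)\to0$, and $T_0(\delta)>0$, whenever $p_h$ has no atoms. If $p_h$ has a density bounded by $p_{\max}$, then $\kappa(\beta)\le2p_{\max}/\beta$, and therefore
$$T_0(\delta)\ge\delta/p_{\max}. \tag{2}$$

## 3 The frozen phase

**Theorem 1.** *Let $p_h$ be any law.*

*(i) Let $\mathcal C$ have distance $\delta$, and suppose that $\kappa=\kappa(b)<2\delta$. With $\theta=\log(2\delta/\kappa)\big/\big(2\log(4/\kappa)\big)$,*
$$\mathbb E\,e^{\theta W_b}\le\frac1{1-\sqrt{\kappa/2\delta}} .$$
*Consequently, for $\beta>\beta_0(\delta)$, $\mathbb E S_\beta$ is bounded by a constant that depends only on $p_h$, $\delta$ and $\beta$.*

*(ii) Every sequence of codes with overlap gap $\delta$ is frozen at every $\beta>\beta_0(\delta)$.*

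*Proof.* Work at inverse temperature $b$, and write $W=W_b$ and $m_i=\langle\sigma_i\rangle$. Note that $0<\theta<1$ and $4^\theta\kappa^{1-\theta}=\sqrt{2\delta\kappa}$. For $K\in(0,\infty]$ let $\varphi(y)=e^{\theta\min(y,K)}$.

Fix a site $i$, the code, and all fields except $h_i$. Let $\mathbb E_i$ be the average over $h_i$. We claim that
$$\mathbb E_i\big[\varphi(W)(1-m_i^2)\big]\le\sqrt{2\delta\kappa}\;\mathbb E_i\,\varphi(W). \tag{3}$$
If $\sigma_i$ is constant on the code, the left side is zero. Otherwise $m_i=\tanh b(h_i+u)$, where $u$ does not depend on $h_i$.

The two conditional measures $G_b(\,\cdot\,|\,\sigma_i=\pm1)$ do not depend on $h_i$ either. Let $e^{-V}$ be the largest weight that occurs in either of them. The events $\sigma_i=\pm1$ have probabilities $(1\pm m_i)/2\ge(1-m_i^2)/4$. Hence
$$V\le W\le V+\log\frac4{1-m_i^2}.$$
By Jensen's inequality, the left side of (3) is at most
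$$\varphi(V)\,4^\theta\,\mathbb E_i(1-m_i^2)^{1-\theta}\le\varphi(V)\,4^\theta\kappa^{1-\theta}.$$
Since $\varphi(V)\le\varphi(W)$, this proves (3).

Now put $B=\langle1\{0<d<\delta\}\rangle$. Two replicas coincide with probability $\sum_\sigma G_b(\sigma)^2\le e^{-W}$, so
$$\frac1N\sum_i(1-m_i^2)=2\langle d(\sigma,\sigma')\rangle\ge2\delta\,(1-e^{-W}-B).$$
Multiply by $\varphi(W)$, take expectations, and use (3) together with $\varphi(W)e^{-W}\le1$. All expectations are finite because $W\le N\log2$. We obtain
$$\big(1-\sqrt{\kappa/2\delta}\big)\,\mathbb E\varphi(W)\le1+\mathbb E[\varphi(W)B]. \tag{4}$$

In case (i), $B=0$ and we take $K=\infty$. The bound on $\mathbb ES_\beta$ follows from (1), with any $b\in(\beta_0,\beta)$.

In case (ii), choose $b\in(\beta_0,\beta)$ and $\delta'<\delta$ with $\kappa(b)<2\delta'$. Apply (4) with $\delta'$ in place of $\delta$ and $K$ finite. Since $\mathbb EB\to0$, we get $\limsup_N\mathbb P(W_b\ge K)\le Ce^{-\theta K}$, with $C$ independent of $K$. Again (1) completes the proof. ∎

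Without the weight $\varphi$, the same calculation gives, for a code of distance $\delta$,
$$\mathbb E\sum_\sigma G_\beta(\sigma)^2\ge1-\frac{\kappa(\beta)}{2\delta}. \tag{5}$$

Consider now the regular Gallager ensemble with row weight $k$ and column weight $l$. For $3\le l<k$ there is a constant $\delta(k,l)>0$ such that the code has distance $\delta(k,l)$ with probability tending to one, and one can take $\delta(6,3)=0.022$ [2, 14]. We conclude the following.

**Corollary.** *For all $3\le l<k$ and every field law without atoms, the $(k,l)$ Gallager ensemble is frozen at every $T<T_0(\delta(k,l))$, and this temperature is positive.*

For example, on the Gaussian channel of noise variance $1/t$ the fields have mean and variance $t$. By (2), the $(6,3)$ code is then frozen for $T<0.055\sqrt t$.

## 4 The random codeword limit

The temperature $T_0$ cannot be raised. The extremal example is the linear version of the RCM: the code spanned by the rows of a uniformly random $\lfloor RN\rfloor\times N$ binary matrix.

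**Theorem 2.** *Let $p_h$ have an even density, nonincreasing on $(0,\infty)$, with $\mathbb E|h_1|<\infty$. For $0<\delta<1/2$ define $R\in(0,1)$ by*
$$R\log2=\mathbb E\big[\beta_0h_1\tanh\beta_0h_1-\log\cosh\beta_0h_1\big],\qquad\beta_0=\beta_0(\delta). \tag{6}$$
*Then the random linear code of rate $R$ has overlap gap $\delta$. For every $\beta<\beta_0(\delta)$ there is a $\gamma>0$ such that $S_\beta\ge\gamma N$ with probability tending to one.*

Equation (6) is the zero-entropy condition of [3]. The proof is a standard random energy calculation, given in Appendix A. Together with Theorem 1, it shows that for these fields $T_0(\delta)$ is exactly the lowest freezing temperature compatible with overlap gap $\delta$.

The minimum distance of the same code is smaller than its overlap gap. It is the Gilbert–Varshamov distance $\delta_{GV}$, and $(1-R)\log2\sim\delta_{GV}\log(1/\delta_{GV})$ as $R\to1$. Suppose the density is bounded. Since
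$$\int_{\mathbb R}\big(\log2\cosh y-y\tanh y\big)\,dy=\frac{\pi^2}6,$$
Eq. (6) gives the freezing temperature
$$T_c\sim\frac6{\pi^2}\,\frac{\delta_{GV}\log(1/\delta_{GV})}{p_{\max}}\qquad(R\to1).$$
In terms of the minimum distance, (2) is therefore optimal up to a logarithmic factor.

For the temperature at which one codeword takes a fixed share of the measure, there is no logarithmic loss. Take standard Gaussian fields. For a code of length $n$, integration by parts gives
$$\frac1n\,\mathbb E\langle h\cdot\sigma\rangle=2\beta\,\mathbb E\langle d\rangle .$$
Take a typical long random code of rate $1/2$, which has distance $0.1$. By Appendix A and the convexity of $\log Z_\beta$, the left side is bounded below by a positive constant for $\beta\ge1$. So two replicas differ with probability at least $\gamma T$ when $T\le1$.

The direct sum of $L$ copies of this code has distance $\delta=0.1/L$, and its replicas coincide with probability at most $(1-\gamma T)^L$. This is small when $T\gg\delta$. By (5), the same probability is close to one for every code of distance $\delta$ when $T\ll\delta$.

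## 5 Fields with atoms

The assumption that $p_h$ has no atoms is also necessary. We exclude only laws with $\mathbb P(h_1<0)=0$, for which the word $(+1,\dots,+1)$ is always a ground state of a linear code.

**Theorem 3.** *Suppose that $p_h$ has an atom and that $\mathbb P(h_1<0)>0$. There are a constant $\gamma>0$ and a sequence of linear codes, with rate and distance bounded away from zero, such that*
$$\mathbb P\big(S_\beta\ge\gamma N\ \text{ for all }\beta\big)\to1 .$$

*Proof.* Write $\sigma_i=(-1)^{x_i}$, so that ground states minimize $\sum_ih_ix_i$. Let $a$ be an atom. Choose $\eta>0$ with $\mathbb P(h_1<-\eta)>0$, and an integer $m$ with $m\eta>|a|$. Consider the block code of length $m+2$ with the four words
$$(y+z,\dots,y+z,\;y,\;z),\qquad y,z\in\mathbb F_2 .$$

With some probability $\rho>0$, the first $m$ fields are below $-\eta$ and the last two equal $a$. The words with $y=z$ then have costs $0$ and $2a$. The two words with $y\ne z$ have the same cost, which is less than $a-|a|=\min(0,2a)$. Such a block has two ground states.

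Take the direct sum of $n$ blocks, and identify it with $\mathbb F_2^{2n}$. With probability tending to one, it has at least $2^{2\rho n/3}$ ground states, all of them nonzero.

Now impose $\lfloor\rho n/3\rfloor$ uniformly random parity checks on $\mathbb F_2^{2n}$. Each nonzero word survives with probability $2^{-\lfloor\rho n/3\rfloor}$, and distinct words survive pairwise independently. By Chebyshev's inequality, at least $2^{\rho n/3-1}$ ground states survive with probability tending to one. They are ground states of the subcode, so
$$S_\beta\ge W_\beta\ge(\rho n/3-1)\log2\qquad\text{for every }\beta .$$

For small $\zeta>0$, the union bound shows that no nonzero word of weight at most $\zeta n$ survives, again with probability tending to one. Averaging over the checks gives a deterministic choice with both properties. Its rate is at least $(2-\rho/3)/(m+2)$ and its distance is at least $\zeta/(m+2)$. ∎

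Theorem 3 applies to the binary symmetric channel at every noise level. With Theorem 1 it gives a complete criterion. For a law that takes negative values, all linear codes of positive rate and distance freeze at some positive temperature if and only if the law has no atoms.

## 6 The Nishimori line

In this section $\mathcal C_N$ are linear codes of distance $\delta>0$ and rate at least $R>0$, used on the Gaussian channel. The fields are $h_i=t+\sqrt t\,g_i$, with $g_i$ standard normal. We write codewords as bit vectors $x$ of weight $|x|$, the transmitted word being $x=0$. Put
$$u_N(\beta,t)=\frac1N\,\mathbb E\log\sum_{x\in\mathcal C_N}e^{-2\beta h\cdot x},\qquad s_N(\beta,t)=\frac1N\,\mathbb ES_\beta .$$

We recall two standard facts about the line $\beta=1$.

- The transmitted word and a Gibbs sample are exchangeable given the channel output [3, 15]. So $(h\cdot x,|x|)$ and $(-h\cdot x,|x|)$ have the same law, and $s_N(1,t)=u_N(1,t)$.
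- The function $u_N(1,\cdot)$ is convex, with derivative $-w_N(t)$, where $w_N(t)=\mathbb E\langle|x|\rangle/N$ at $\beta=1$ [16].

Pass to a subsequence along which $u_N(1,\cdot)$ converges to a convex function $u$. Define the threshold and the slope there by
$$t_c=\inf\{t:u(t)=0\},\qquad w_*=-u'(t_c-).$$
We have $t_c>0$, because $u(0)\ge R\log2$ and $|u'|\le1$. We have $t_c<\infty$, because
$$Nu_N(1,t)\le2\log\mathbb E\sum_xe^{-h\cdot x}\le2\log\big(1+2^Ne^{-t\delta N/2}\big).$$
The noisy side of the threshold is $t<t_c$.

**Theorem 4.** *Along this subsequence $w_*\ge\delta$, and the following hold as $\epsilon=t_c-t\downarrow0$.*

*(a) For fixed $\beta<1$, $\liminf_Ns_N(\beta,t)$ stays bounded away from zero.*

*(b) For $\beta=1$, $\lim_Ns_N(1,t)=w_*\epsilon+o(\epsilon)$.*

*(c) For fixed $\beta>1$, $\limsup_Ns_N(\beta,t)=o(\epsilon)$.*

*Moreover, for every $0<t<t_c$ and $\beta>\beta_0(\delta)$, the codes are frozen, and two replicas differ with probability at least $\delta/\beta-o(1)$.*

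Parts (a)–(c) locate the entropy crisis at $\beta=1$, to first order in $\epsilon$. The last statement, with (5), shows that replica symmetry is broken: the overlap distribution has an atom at $1$, and also positive mass at or below $1-2\delta$.

*Proof.* All values of $t$ are coupled through the same $g$. The log-partition functions and maxima below are $O(\sqrt N)$-Lipschitz in $g$, so they concentrate on the scale $\sqrt N$.

For $t<t_c$ we have $u(t)>0$, and hence $G_1(0)\to0$ in probability. So $w_N(t)\ge\delta-o(1)$, and integration gives $w_*\ge\delta$. Part (b) is the definition of $w_*$. By convexity, $\liminf_Nw_N(t)\ge w_*$ for $t<t_c$, and $\limsup_Nw_N(t)\to w_*$ as $t\uparrow t_c$.

*Part (c).* For $0<a<w_*$, let
$$M_a(t)=\max\{-2h\cdot x:\ x\in\mathcal C_N,\ |x|\ge aN\}.$$
Fix $t<t'<t_c$. At $(\beta,t)=(1,t')$, a Gibbs sample has $|x|\ge aN$ with probability at least $w_*-a-o(1)$. By exchangeability, it also has $h\cdot x\le0$ with at least half that probability. Thus $M_a(t')\ge0$ with probability bounded away from zero, and concentration gives $\mathbb EM_a(t')\ge-O(\sqrt N)$.

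Since $h_i/\sqrt t=\sqrt t+g_i$,
$$\frac{M_a(t)}{\sqrt t}\ge\frac{M_a(t')}{\sqrt{t'}}+2aN\big(\sqrt{t'}-\sqrt t\big).$$
Let $N\to\infty$, and then $t'\uparrow t_c$ and $a\uparrow w_*$. This yields
$$\liminf_N\frac1N\,\mathbb E\max_x(-2h\cdot x)\ge2w_*\sqrt t\big(\sqrt{t_c}-\sqrt t\big)=w_*\epsilon-O(\epsilon^2). \tag{7}$$
Subtracting (7) from (b) gives $\limsup_N\mathbb EW_1/N=o(\epsilon)$. Now apply (1) with $b=1$.

*Part (a).* Let $t'=t_c-\epsilon'$ and $t'<t<t_c$. In the Gibbs variational principle at $(\beta,t)$, use the Gibbs measure at $(1,t')$ as a trial measure. It has mean entropy $Nu_N(1,t')$, and $h\cdot x$ has mean zero for the fields at $t'$. Therefore
$$u_N(\beta,t)\ge u_N(1,t')-2\beta\sqrt{t_c}\big(\sqrt{t_c}-\sqrt{t'}\big)\,w_N(t').$$
For large $N$ the right side is at least $(1-\beta)w_*\epsilon'-o(\epsilon')$. Fix $\epsilon'$ so small that this is a positive number $\gamma$, which does not depend on $t$.

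We also have $S_\beta\ge W_\beta\ge\log Z_\beta-\beta\log Z_1$. Hence $\liminf_Ns_N(\beta,t)\ge\gamma-\beta u(t)$, and $u(t)\to0$ as $t\uparrow t_c$.

*The last statement.* Freezing is Theorem 1(i), which also gives $s_N\to0$. Let $w=\mathbb E\langle|x|\rangle/N$ and $\bar d=\mathbb E\langle d\rangle$, both at $(\beta,t)$. Gaussian integration by parts gives $\mathbb E\langle h\cdot x\rangle/N=t(w-\beta\bar d)$, so
$$s_N=u_N+2\beta t\,(w-\beta\bar d).$$
Since $u_N\ge0$, it follows that $\beta\bar d\ge w-o(1)$. By (7) and concentration, $G_\beta(0)\to0$, so $w\ge\delta-o(1)$. Finally, two replicas differ with probability at least $\bar d$. ∎

## 7 The specific heat

In the solution of [3], the energy stops changing exactly when the entropy vanishes. For Gaussian fields no code can behave otherwise. Let
$$s=\frac1N\,\mathbb ES_\beta,\qquad c=\frac{\beta^2}N\,\mathbb E\,\mathrm{Var}_{G_\beta}(h\cdot\sigma)=-\beta\,\partial_\beta s$$
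be the entropy and the specific heat per spin.

**Theorem 5.** *For every $N$, every code, and Gaussian fields of any mean and of variance $v^2>0$,*
$$c\ \ge\ \frac{s^5}{55}\cdot\frac{\beta^2v^2}{1+\beta^2v^2}.$$

The proof is in Appendix B. Integrating, we find for $\beta_1<\beta_2$ and $s(\beta_2)>0$ that
$$s(\beta_2)^{-4}\ge s(\beta_1)^{-4}+\frac2{55}\log\frac{1+\beta_2^2v^2}{1+\beta_1^2v^2}.$$
This inequality survives the limit $N\to\infty$. So any limiting entropy density is strictly decreasing in $\beta$ as long as it is positive, and the same is true of the energy density. There is no phase with constant energy and positive entropy.

## 8 Discussion

The existence of the frozen phase predicted in [3] follows from two properties alone: linear distance and a field law without atoms. The second cannot be dropped (Theorem 3). For symmetric unimodal fields, the temperature that we obtain is the best possible for a given overlap gap (Theorem 2).

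Several questions are not settled here.

- We do not compute the free energy of a given Gallager ensemble. In particular, we do not show that its freezing temperature is the zero of the replica symmetric entropy.
- As a function of the minimum distance, the lowest freezing temperature lies between the orders $\delta$ and $\delta\log(1/\delta)$, for bounded symmetric unimodal densities of finite mean. We do not know which order is correct.
- Theorem 4 gives an entropy density $o(\epsilon)$ for every $\beta>1$, but exact freezing only for $\beta>\beta_0(\delta)$. We have not proved that the frozen region reaches the Nishimori point for every code of linear distance.
- On the binary symmetric channel, Theorem 1 applies only if $2\delta$ exceeds the larger atom of the field law. It says nothing about the $(6,3)$ code on that channel.

## Appendix A. Proof of Theorem 2

The convolution of two even functions that are nonincreasing on $(0,\infty)$ is maximal at the origin. Hence $\kappa(\beta)=\mathbb E\cosh^{-2}\beta h_1$. This function decreases continuously and strictly from $1$ to $0$, so $\kappa(\beta_0)=2\delta$.

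Put $\Lambda(\beta)=\mathbb E\log\cosh\beta h_1$ and $I=\beta\Lambda'-\Lambda$. Then $I$ increases strictly from $0$ to $\log2$, and (6) reads $R\log2=I(\beta_0)$.

The generator matrix has full rank with probability tending to one. The words indexed by nonzero messages are uniform and pairwise independent. The remaining word has $h\cdot\sigma=\sum_ih_i=o(N)$, and will be negligible. Let $P_b$ be the product measure on $\{\pm1\}^N$ with means $\tanh bh_i$.

**Free energy.** We first show that, in probability,
$$\frac1N\log Z_\beta\to F(\beta)=\begin{cases}R\log2+\Lambda(\beta),&\beta\le\beta_0,\\[2pt](\beta/\beta_0)\,F(\beta_0),&\beta\ge\beta_0.\end{cases}$$
For $\beta\le\beta_0$ the upper bound is Markov's inequality, applied given $h$. For $\beta>\beta_0$ it follows from $Z_\beta\le Z_{\beta_0}^{\beta/\beta_0}$.

For the lower bound take $b<\beta_0$. By the law of large numbers, for typical $h$ the set
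$$\{\sigma:\ |h\cdot\sigma/N-\Lambda'(b)|\le\eta\}$$
has $P_b$-probability at least $1/2$. Its uniform probability is then at least $e^{-N(I(b)+b\eta+o(1))}$. For small $\eta$ the expected number of codewords in this set is exponentially large. By Chebyshev's inequality, the actual number is at least half of its mean with probability tending to one.

Letting $\eta\to0$, we get the lower bound $R\log2-I(b)+\beta\Lambda'(b)$. Take $b=\beta$ if $\beta<\beta_0$, and let $b\uparrow\beta_0$ otherwise.

**Entropy.** For $\beta<\beta_0$,
$$S_\beta\ge W_\beta\ge\log Z_\beta-(\beta/\beta_0)\log Z_{\beta_0}.$$
The right side is positive and of order $N$, because $(F/\beta)'=(I-R\log2)/\beta^2<0$ on $(0,\beta_0)$.

**Overlap gap.** Fix $\beta$ and $\delta'<\delta$, and put $b=\min(\beta,\beta_0)$. Under $P_b\otimes P_b$, the distance $d(\sigma,\sigma')$ is an average of independent indicators, and its mean tends to $\kappa(b)/2\ge\delta$. For typical $h$, Hoeffding's inequality bounds the probability of $d<\delta'$ by $e^{-2\gamma N}$, for some $\gamma>0$.

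Let $\sum'$ run over pairs of distinct nonzero messages whose words satisfy $d<\delta'$. By pairwise independence and Markov's inequality, with probability tending to one,
$$\sum{}'\,e^{bh\cdot(\sigma+\sigma')}\le e^{N(2F(b)-\gamma)}.$$
Since $\beta/b\ge1$, the corresponding sum at $\beta$ is at most the $(\beta/b)$-th power of this bound. As $F(\beta)=(\beta/b)F(b)$, it is exponentially smaller than $Z_\beta^2$. The word of the zero message has exponentially small weight, because $F(\beta)>0$. ∎

## Appendix B. Proof of Theorem 5

We reveal a weak Gaussian observation of a Gibbs sample, which controls the covariance while keeping half of the entropy. This device is stochastic localization [17, 18].

Assume $s>0$. Draw $\sigma$ from $G_\beta$ and set $z=\lambda\sigma+\sqrt\lambda\,\xi$, where $\xi$ is an independent standard Gaussian vector. Given $(h,z)$, the law of $\sigma$ is proportional to $e^{(\beta h+z)\cdot\sigma}$ on $\mathcal C$. Let $m$ and $\Gamma$ be its mean and covariance, and let $m_0$ be the mean of $G_\beta$. Put $\tau(\lambda)=\mathbb E\operatorname{tr}\Gamma\le N$.

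**Choice of $\lambda$.** We use the identity $\tau'(\lambda)=-\mathbb E\operatorname{tr}\Gamma^2$ [17, 18]. It shows that some $\lambda\in[s/2,s]$ satisfies
$$\mathbb E\operatorname{tr}\Gamma^2\le2N/s .$$
The observation carries at most $\lambda N/2$ nats, so the remaining mean entropy is at least $sN/2$. A spin of variance $\Gamma_{ii}$ has entropy at most $\sqrt{\Gamma_{ii}}\,\log2$. By subadditivity and Jensen's inequality,
$$\tau\ge\frac{s^2N}{4\log^22}\ge\frac{s^2N}2. \tag{8}$$

**Three identities.** For random vectors determined by $(h,z)$, define $(a,b)=\mathbb E\,a^{\mathsf T}\Gamma b$ and $\|a\|^2=(a,a)$. Let $\bar h=\mathbb Eh$ and $\mathcal Z(y)=\sum_{\sigma\in\mathcal C}e^{y\cdot\sigma}$. The density of $(h,z)$ is proportional to
$$\exp\Big(-\frac{|h-\bar h|^2}{2v^2}-\frac{|z|^2}{2\lambda}\Big)\,\frac{\mathcal Z(\beta h+z)}{\mathcal Z(\beta h)}.$$
As functions of $y=\beta h+z$, we have $\partial_im_j=\Gamma_{ij}$ and $\partial_i\Gamma_{ij}=\partial_j\Gamma_{ii}=-2m_i\Gamma_{ij}$.

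Integrate by parts in $z$ against the vector fields $\Gamma z$ and $\Gamma m$, and in $h$ against $\Gamma h$. There are no boundary terms, since $m$, $\Gamma$ and their derivatives are bounded. The results are
$$\frac{\|z\|^2}\lambda+(m,z)=\tau,\qquad\|m\|^2+\frac{(m,z)}\lambda=\mathbb E\operatorname{tr}\Gamma^2, \tag{9}$$
$$\tau=\Big(\frac{h-\bar h}{v^2}+\beta m_0+\beta m,\ h\Big). \tag{10}$$

**Estimates.** Since $z\cdot\sigma=\lambda N+\sqrt\lambda\,\xi\cdot\sigma$,
$$\|z\|^2=\mathbb E\,\mathrm{Var}(z\cdot\sigma\,|\,h,z)\le\mathrm{Var}(z\cdot\sigma)=\lambda N .$$
Eliminating $(m,z)$ from (9) gives
$$\|m\|^2=\mathbb E\operatorname{tr}\Gamma^2-\frac\tau\lambda+\frac{\|z\|^2}{\lambda^2}\le\frac{4N}s .$$

If $a$ depends only on $h$, then $a\cdot z/\lambda$ estimates $a\cdot\sigma$ with mean square error $\mathbb E|a|^2/\lambda$. Hence $\|a\|^2\le2\,\mathbb E|a|^2/s$. We apply this to $a=(h-\bar h)/v^2$ and to $a=m_0$.

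Conditioning reduces variance on average, so $\|h\|^2\le cN/\beta^2$. The Cauchy–Schwarz inequality in (10) now gives
$$\tau^2\le\frac{cN^2}{\beta^2s}\Big(\frac{\sqrt2}v+(2+\sqrt2)\beta\Big)^2\le\frac{(8+4\sqrt2)\,cN^2}{\beta^2s}\big(v^{-2}+\beta^2\big).$$
Combine this with (8), and note that $4(8+4\sqrt2)<55$. ∎
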